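# Exact Worst-Case Errors of the Analysis LASSO with Tight Frames under the D-RIP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analysis LASSO with parameter $\lambda$ estimates a signal $x$ from $y=Ax+e$ when the coefficients of $x$ in a tight frame $D$ are nearly $k$-sparse. Ge, Wen, Chen, Weng and Lai bounded its error under the conditions $\delta_{tk}<\sqrt{(t-1)/(t+8)}$ and $\|D^\top A^\top e\|_\infty\le\lambda/2$. We determine the best possible bounds. Suppose that $\|D^\top A^\top e\|_\infty\le\theta\lambda$ with $0\le\theta<1$, that $tk\ge2$ is an integer (even if $t<2$), and that $\delta_{tk}\le\delta$ with $\delta$ below an explicit threshold $\delta^*(t,\theta)$. We bound the prediction error, the $\ell_2$ error and the $\ell_1$ error of the coefficients by the values of explicit maximization problems in four real variables. Each value is approached, as $k\to\infty$, by tight frames with a single redundant vector. For $k$-sparse $D^\top x$ and $t\ge1$, the worst-case prediction error equals $(1+\theta)\lambda\sqrt{k/(1-\delta)}$ for all $\delta<\delta^*$, while the worst-case $\ell_2$ error diverges like $1/(\delta^*-\delta)$. The upper bounds extend to the relaxed and the separation forms of the method.

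**Index Terms**

Compressed sensing, analysis LASSO, restricted isometry property, worst-case error, tight frame.

## I. Introduction

A basic task in compressed sensing is to estimate $x\in\mathbb R^n$ from

$$y=Ax+e,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ is known and $e$ is noise. In many applications $x$ is not sparse, but $D^\top x$ is nearly sparse for some $D\in\mathbb R^{n\times d}$. Throughout, $D$ is a tight frame, meaning that $DD^\top=I_n$. The usual hypothesis on $A$ is due to Candès, Eldar, Needell and Randall [1].

**Definition 1.** *The D-RIP constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that*

$$(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2\le(1+\delta)\|Dv\|_2^2\tag{2}$$

*for all $s$-sparse $v\in\mathbb R^d$. For non-integer $s$ we put $\delta_s=\delta_{\lceil s\rceil}$.*

For constrained $\ell_1$ minimization with $D=I$, the sharp conditions are $\delta_{tk}<\sqrt{(t-1)/t}$ for $t\ge4/3$ [2] and $\delta_{tk}<t/(4-t)$ for $t<4/3$ [3]. See [4] for tight frames. We study the unconstrained analysis LASSO

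$$\min_{\tilde x\in\mathbb R^n}\ \lambda\|D^\top\tilde x\|_1+\tfrac12\|A\tilde x-y\|_2^2\tag{3}$$

under the noise condition

$$\|D^\top A^\top e\|_\infty\le\theta\lambda,\qquad 0\le\theta<1.\tag{4}$$

For $\theta=1/2$, stable recovery was proved under $\delta_{3k}<1/4$ [5], $\delta_{2k}<0.1907$ [6] and $\delta_{2k}<0.2$ [7]. Ge, Wen, Chen, Weng and Lai [8, Theorem 1] weakened these conditions to

$$\delta_{tk}<\sqrt{\frac{t-1}{t+8}},\qquad t>1.\tag{5}$$

They showed that a solution $\hat x$ of (3) then satisfies

$$\|A(\hat x-x)\|_2\le C_1\sqrt k\lambda+C_2\frac{\|(D^\top x)_{-\max(k)}\|_1}{\sqrt k},\qquad \|\hat x-x\|_2\le C_3\sqrt k\lambda+C_4\frac{\|(D^\top x)_{-\max(k)}\|_1}{\sqrt k}.\tag{6}$$

Their constants satisfy $C_1\ge6$ and $C_3\ge12$, and they left the reduction of $C_1$ to future work. They also treated the relaxed problem of [6],

$$\min_{\tilde x,z}\ \lambda\|z\|_1+\tfrac12\|A\tilde x-y\|_2^2+\tfrac\rho2\|z-D^\top\tilde x\|_2^2,\tag{7}$$

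and, for data $y=Ax+e_1+e_2$ with $e_2$ sparse in a second tight frame, the separation problem of [5],

$$\min_{\tilde\nu}\ \lambda\|W^\top\tilde\nu\|_1+\tfrac12\|\Phi\tilde\nu-y\|_2^2,\qquad \Phi=[A\ \ I_m],\quad W=\mathrm{diag}(D_1,D_2).\tag{8}$$

Two later papers treat $D=I$ and its matrix analogue. Wang, Zhang and Wang [9] reached $\delta_{tk}<\sqrt{(t-1)/t}$, with bounds that depend on $\|e\|_2$. R. Y. Zhang [10] obtained errors of order $\sqrt k\lambda$ for exactly sparse signals up to the thresholds of [2], [3], provided that $\theta$ is small in terms of $\delta_{tk}$. Neither paper gives matching lower bounds for the error constants. For a single design matrix, van de Geer [11] expressed the prediction error of the noiseless LASSO exactly through a compatibility constant. To our knowledge, the worst-case error of (3) over a D-RIP class has not been determined.

Put $p=1+\theta$, $q=1-\theta$ and

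$$\delta^*(t,\theta)=\begin{cases}\dfrac{qt}{4-qt},&0<t<\dfrac4{3-\theta},\\[3mm]\sqrt{\dfrac{t-1}{t-1+p^2/q^2}},&t\ge\dfrac4{3-\theta}.\end{cases}\tag{9}$$

Call an order $tk$ *admissible* if it is an integer, is at least $2$, and is even when $t<2$. Our contributions are as follows.

- For admissible $tk$ and $\delta_{tk}\le\delta<\delta^*$, we bound three errors of (3) by explicit functions of $t$, $\delta$, $\theta$ and the tail of $D^\top x$ (Theorem 1). A noise condition weaker than (4) suffices.
- We prove that each bound is approached as $k\to\infty$, under (4) and with $d=n+1$ (Theorem 2). The bounds are therefore the exact worst-case errors over all $k$ and all tight frames.
- We give closed forms, including the optimal value of $C_1$ and the exact asymptotics of the $\ell_2$ error as $\delta\uparrow\delta^*$ (Corollary 1). It follows that $\delta^*$ cannot be raised uniformly in $k$. For $\theta=1/2$ it agrees with (5) when $t\ge8/5$, and it equals the larger value $t/(8-t)$ when $t<8/5$.
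- We extend the upper bounds to (7) and (8) (Theorems 3 and 4).

*Notation*: We assume $k\le d$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The vector $v_{\max(k)}$ keeps $k$ entries of $v$ of largest modulus, and $v_{-\max(k)}=v-v_{\max(k)}$. We write $a_+=\max(a,0)$ and, for a symmetric matrix $B$, $B(u,v)=u^\top Bv$.

Section II contains the lemmas, Section III the main results and Section IV their proofs. Section V concludes, and two lemmas are proved in the appendices.

## II. Technical lemmas

The first lemma takes the place of the polytope representation of Cai and Zhang [2]. Its construction is the pivotal sampling of Deville and Tillé [12], also known as dependent rounding [13].

**Lemma 1.** *Let $B$ be symmetric with $B(u,u)\ge0$ for all $2$-sparse $u$. Let $v$ be supported in $\Omega$, and let $\pi_i\in(0,1]$, $i\in\Omega$, satisfy $\sum_i\pi_i\le N$ for an integer $N$. Then there is a random $N$-sparse vector $z$, supported in $\Omega$, with*

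$$\mathbb Ez=v,\qquad \mathbb E\|z\|_2^2=\sum_{i\in\Omega}v_i^2/\pi_i,\qquad \mathbb EB(z,z)\ge B(v,v).$$

*Proof.* Start from $\pi^{(0)}=\pi$. While two coordinates lie in $(0,1)$, consider the segment in $[0,1]^\Omega$ along which only these two vary and their sum is constant. Jump to one of its endpoints, with probabilities that give the step mean zero. If one fractional coordinate remains, round it to $0$ or $1$ by a step of mean zero.

The process ends at a $0$–$1$ vector with mean $\pi$ and at most $N$ ones. The vectors with entries $v_i\pi_i^{(l)}/\pi_i$ form a martingale that starts at $v$. Its final value $z$ has the first two properties. Its increments $\xi_l$ are $2$-sparse, so $\mathbb EB(z,z)=B(v,v)+\sum_l\mathbb EB(\xi_l,\xi_l)\ge B(v,v)$. □

For $t>0$ and $0<\delta<1$, define

$$\mathcal B=\{b=(b_1,b_2):\ b_1\ge b_2\ge0,\ \ \min(t,1)\,b_1^2+(t-1)_+b_2^2\le2\delta\}.\tag{10}$$

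For $R,L\ge0$ put

$$\kappa_b=1+\delta-b_1^2,\qquad X_b=\frac R{\sqrt{\kappa_b}}+\frac{b_1b_2L}{\kappa_b},\qquad Y_b=\frac{b_2L}{\sqrt{\kappa_b}}.\tag{11}$$

Expanding both sides gives the identity

$$R^2+(b_1X_b+b_2L)^2=(1+\delta)(X_b^2+Y_b^2).\tag{12}$$

Let $\kappa=\min_{\mathcal B}\kappa_b$, which we assume to be positive, and let $\gamma=\max_{\mathcal B}b_1b_2/\kappa_b$. Then

$$\kappa=1+\delta-\frac{2\delta}{\min(t,1)},\qquad \gamma=\begin{cases}\dfrac{2\delta}{t(1+\delta)-2\delta},&t(1+\delta)<2,\\[3mm]\dfrac{\delta}{\sqrt{(t-1)(1-\delta^2)}},&t(1+\delta)\ge2.\end{cases}\tag{13}$$

To see the formula for $\gamma$, note that for $t\le1$ the maximum is at $b_1=b_2=\sqrt{2\delta/t}$. For $t>1$ it lies on the arc

$$b_1^2=\delta(1+\cos\varphi),\qquad (t-1)b_2^2=\delta(1-\cos\varphi),\qquad \cos\varphi\ge2/t-1,\quad 0\le\varphi\le\pi.$$

On this arc the ratio equals $\delta\sin\varphi/(\sqrt{t-1}\,(1-\delta\cos\varphi))$. It is largest at $\cos\varphi=\max(\delta,2/t-1)$.

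In all cases the maximizer $b^\star$ is unique and continuous in $\delta$, and $\gamma$ increases strictly with $\delta$. Solving $p\gamma=q$ shows that $\delta<\delta^*(t,\theta)$ holds exactly when $\kappa>0$ and $p\gamma<q$.

The next lemma is the basis of the upper bounds.

**Lemma 2.** *Let $tk$ be admissible, $\delta_{tk}\le\delta$ and $\kappa>0$. Given $h\in\mathbb R^n$, put $g=D^\top h$, $R=\|Ah\|_2$ and $L=\|g_{-\max(k)}\|_1/\sqrt k$. Then there is $b\in\mathcal B$ such that*

$$\|g_{\max(k)}\|_2\le X_b\qquad\text{and}\qquad\|h\|_2^2\le X_b^2+Y_b^2.\tag{14}$$

*Proof.* See Appendix A. □

In particular,

$$\|g_{\max(k)}\|_2\le\frac{\|Ah\|_2}{\sqrt\kappa}+\gamma\,\frac{\|g_{-\max(k)}\|_1}{\sqrt k}.\tag{15}$$

For $t>1$, [8, Lemma 2] has $2/((1-\delta)\sqrt{1+\delta})$ in place of $1/\sqrt\kappa=1/\sqrt{1-\delta}$, and it always uses the second expression for $\gamma$ in (13). Exact error bounds need more than (15): the same $b$ must serve in both inequalities of (14).

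The last lemma is the basis of the lower bounds. A solution of (3) obeys a system of optimality conditions, of which our upper bound uses one scalar consequence. The lemma shows that one redundant frame vector can absorb all the other conditions.

**Lemma 3.** *Let $k\ge2$ and $s\ge1$ be integers. Let $\bar g,\bar\psi\in\mathbb R^{d_0}$ with $\bar g\ge0$, and partition the indices into $T,S_1,S_2$ with $|T|\le k-2$. Suppose that $\|\bar\psi\|_2^2<1+\delta$, $\|\bar\psi_{\max(s)}\|_2^2<2\delta$ and*

$$\bar R^2:=(1+\delta)\|\bar g\|_2^2-\langle\bar\psi,\bar g\rangle^2<p\|\bar g_{T\cup S_1}\|_1-q\|\bar g_{S_2}\|_1.\tag{16}$$

*Then there are a tight frame $D\in\mathbb R^{n\times(n+1)}$, a matrix $A$ with $\delta_s\le\delta$, and vectors $x,e$ with*

$$\|D^\top A^\top e\|_\infty\le\theta,\qquad \|(D^\top x)_{-\max(k)}\|_1\le\|\bar g_{S_1}\|_1,$$

*for which (3) with $\lambda=1$ has a unique solution $\hat x$. This solution satisfies $\|A(\hat x-x)\|_2\ge\bar R$, and $D^\top(\hat x-x)$ contains $\bar g$ as a subvector.*

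*Proof.* See Appendix B. □

## III. Main results

### A. The exact worst-case errors of (3)

For $\sigma\ge0$ let

$$\mathcal F(\sigma)=\{(b,R,L)\in\mathcal B\times[0,\infty)^2:\ R^2+qL\le pX_b+2\min(\sigma,L)\},\tag{17}$$

and define

$$E_0(\sigma)=\sup_{\mathcal F(\sigma)}R,\qquad E_1(\sigma)=\sup_{\mathcal F(\sigma)}(X_b+L),\qquad E_2(\sigma)=\sup_{\mathcal F(\sigma)}\sqrt{X_b^2+Y_b^2}.\tag{18}$$

These numbers depend only on $t,\delta,\theta$ and $\sigma$. For the upper bounds we replace (4) by

$$A^\top e=Dw\quad\text{for some $w$ with}\quad\|w_{\max(k)}\|_2\le\theta\lambda\sqrt k.\tag{19}$$

Condition (4) implies (19), with $w=D^\top A^\top e$. The idea of measuring the noise through its largest correlations, and not only the largest one, is used in [15].

**Theorem 1.** *Let $D$ be a tight frame, let $tk$ be admissible, and let $\delta_{tk}\le\delta$ with $0<\delta<\delta^*(t,\theta)$. Suppose that (19) holds and that $\|(D^\top x)_{-\max(k)}\|_1\le\sigma\lambda k$. Then $E_0,E_1,E_2$ are finite, and every solution $\hat x$ of (3) satisfies*

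$$\frac{\|A(\hat x-x)\|_2}{\lambda\sqrt k}\le E_0(\sigma),\qquad\frac{\|D^\top(\hat x-x)\|_1}{\lambda k}\le E_1(\sigma),\qquad\frac{\|\hat x-x\|_2}{\lambda\sqrt k}\le E_2(\sigma).\tag{20}$$

*Proof.* See Section IV-A. □

**Theorem 2.** *Fix $t>0$, $0\le\theta<1$, $0<\delta<\delta^*(t,\theta)$, $\sigma\ge0$, $\lambda>0$ and $\varepsilon>0$, and choose one of the three inequalities in (20). For every sufficiently large $k$ there are*

- *a tight frame $D$ with $d=n+1$ and a matrix $A$ with $\delta_{tk}\le\delta$,*
- *a signal $x$ with $\|(D^\top x)_{-\max(k)}\|_1\le\sigma\lambda k$ and noise $e$ obeying (4),*

*such that (3) has a unique solution, and the left side of the chosen inequality exceeds its right side minus $\varepsilon$. The ratio $m/n$ can be made arbitrarily small.*

*Proof.* See Section IV-B. □

Theorem 2 concerns the class of all tight frames. It makes no claim about a prescribed frame such as $D=I$.

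We do not have a closed form for $E_2$ at all parameter values, but the following estimates are explicit. Put

$$\Delta=q-p\gamma>0,\qquad\chi=\frac1\kappa\sqrt{\frac{2\delta(1+\delta)}t}.$$

**Corollary 1.** *Let $0<\delta<\delta^*(t,\theta)$.*

*(i) We have*

$$E_0(\sigma)\le\frac p{2\sqrt\kappa}+\sqrt{\frac{p^2}{4\kappa}+p(1+\gamma)\sigma},\tag{21}$$

*with equality if $\sigma=0$ or $t\le1$. In particular, $E_0(0)=p/\sqrt\kappa$.*

*(ii) We have $E_2(\sigma)\le C_3'+C_4'\sigma$, where*

$$C_3'=\frac p\kappa+\frac{p^2\chi}{4\kappa\Delta},\qquad C_4'=1+\gamma+\frac{2\chi}\Delta.\tag{22}$$

*If $p\chi\le\Delta$, then $E_2(0)=p/\kappa$.*

*(iii) For $b\in\mathcal B$ let*

$$K_b=\frac{\sqrt{1+\delta}\,b_2}{\kappa_b}\Big(\frac{p^2}{4\kappa_b}+2\sigma\Big).\tag{23}$$

*Then $E_2(\sigma)\ge K_{b^\star}/\Delta$. The ratio of the two sides tends to $1$ as $\delta\uparrow\delta^*$ with $t,\theta,\sigma$ fixed.*

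*Proof.* See Section IV-C. □

Near the threshold, $\Delta$ is of order $\delta^*-\delta$. Hence the worst-case $\ell_2$ error has a simple pole at $\delta^*$, although the prediction error stays bounded as $\delta\uparrow\delta^*$. By Theorem 2 and (iii), the hypothesis $\delta_{tk}\le\delta$ with $\delta\ge\delta^*$ yields no bound $\|\hat x-x\|_2\le C\lambda\sqrt k$ with $C$ independent of $k$, even when $D^\top x$ is $k$-sparse.

We now compare with [8], taking $\theta=1/2$ and $t>1$. The threshold (9) is strictly larger than that in (5) for $t<8/5$, because

$$t^2(t+8)-(t-1)(8-t)^2=(5t-8)^2.$$

The prediction bound of [8] comes from $R^2\le C_1R+4\sigma$, with $C_1=6/((1-\delta)\sqrt{1+\delta})$. Bound (21) comes from the same inequality with $C_1$ replaced by $3/(2\sqrt{1-\delta})$, and with $4$ replaced by a number below $2$. Thus $C_1$ is divided by $4/\sqrt{1-\delta^2}$, and it cannot be reduced further. The table gives rounded values for $t=2$.

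| $\delta$ | $C_1$ in [8] | $E_0(0)$ | $C_3$ in [8] | $C_3'$ | $C_4$ in [8] | $C_4'$ |
|---|---|---|---|---|---|---|
| 0.1 | 6.36 | 1.58 | 19.5 | 2.33 | 5.26 | 3.21 |
| 0.2 | 6.85 | 1.68 | 40.8 | 4.10 | 10.96 | 7.52 |
| 0.3 | 7.52 | 1.79 | 334 | 27.5 | 76.7 | 64.4 |

Next we compare with [10], taking $t\ge2$, $D=I$ and $x$ exactly $k$-sparse. That paper assumes $\theta\le\frac{1-\gamma}{2(1+\gamma)}$. Its prediction constant is

$$\frac{8}{(1-\delta)\sqrt{1+\delta}\,(1-\gamma)},$$

and its $\ell_2$ constant is the square of this number. Theorem 1 allows every $\theta<\frac{1-\gamma}{1+\gamma}$. In the range of [10] we have $\Delta\ge(1-\gamma)/2$. So (21) removes the factor $(1-\gamma)^{-1}$ from the prediction bound, and (22) replaces $(1-\gamma)^{-2}$ by $(1-\gamma)^{-1}$ in the $\ell_2$ bound. The matrix and sparsity-restricted problems of [10] are not treated here.

**Remark 1.** An odd order $s=tk$ with $3\le s<2k$ can be replaced by $s-1$. If also $s>k$, there is a second option. Lemma 2 holds at order $s$ once the constraint $b_1\ge b_2$ is deleted from (10); see Step 3 of Appendix A. Then (20) holds for the enlarged set, provided that $p\delta<q\sqrt{(t-1)(1-\delta^2)}$. The upper bounds (21) and (22) hold as well, with the second expression for $\gamma$ and with $t-1$ in place of $t$ in $\chi$. Every order allowed in (5) is therefore covered.

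### B. Error bounds for (7)

**Theorem 3.** *Let $D$, $A$, $t$, $\delta$ and $e$ be as in Theorem 1, and suppose that*

$$\|(D^\top x)_{-\max(k)}\|_1+\frac{\lambda d}{8\rho}\le\sigma\lambda k.$$

*Then (20) holds for every solution $(\hat x,\hat z)$ of (7).*

*Proof.* See Section IV-D. □

In [8, Theorem 3] the quantity added to the tail is $\lambda d/(4\rho)$, and the constants are those of (6).

### C. Error bounds for (8)

**Theorem 4.** *Let $D_1,D_2$ be tight frames, let $D_2^\top e_2$ be $k'$-sparse, and put $\bar k=k+k'$. Suppose that $t\bar k$ is admissible and that $\Phi$ satisfies $\delta_{t\bar k}\le\delta$ with respect to $W$, where $0<\delta<\delta^*(t,\theta)$. If $\|W^\top\Phi^\top e_1\|_\infty\le\theta\lambda$ and $\|(D_1^\top x)_{-\max(k)}\|_1\le\sigma\lambda\bar k$, then every solution $\hat\nu=(\hat x,\hat e_2)$ of (8) satisfies*

$$\|\Phi(\hat\nu-\nu)\|_2\le E_0(\sigma)\lambda\sqrt{\bar k},\qquad\|\hat x-x\|_2\le\|\hat\nu-\nu\|_2\le E_2(\sigma)\lambda\sqrt{\bar k},$$

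*where $\nu=(x,e_2)$.*

*Proof.* See Section IV-D. □

We do not claim that Theorems 3 and 4 are optimal.

## IV. Proofs

### A. Proof of Theorem 1

Put $h=\hat x-x$, $g=D^\top h$ and $f=D^\top x$. Let $S$ and $T$ index $k$ largest entries of $g$ and of $f$, respectively. As in [14], we start from the first-order condition. There is a subgradient $\zeta$ of $\|\cdot\|_1$ at $f+g$ with $A^\top(A\hat x-y)+\lambda D\zeta=0$. Taking the inner product with $h$ gives

$$\|Ah\|_2^2=\langle w,g\rangle-\lambda\langle\zeta,g\rangle.\tag{24}$$

By (19), the $k$-th largest modulus in $w$ is at most $\theta\lambda$. The rearrangement and Cauchy–Schwarz inequalities then give

$$\langle w,g\rangle\le\theta\lambda\big(\sqrt k\|g_S\|_2+\|g_{S^c}\|_1\big).\tag{25}$$

Next,

$$-\langle\zeta,g\rangle\le\|f\|_1-\|f+g\|_1\le\|g_T\|_1-\|g_{T^c}\|_1+2\|f_{T^c}\|_1\le\|g_S\|_1-\|g_{S^c}\|_1+2\sigma\lambda k.\tag{26}$$

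Also $-\langle\zeta,g\rangle\le\|g\|_1$. Together these yield

$$-\langle\zeta,g\rangle\le\sqrt k\|g_S\|_2-\|g_{S^c}\|_1+2\min(\sigma\lambda k,\|g_{S^c}\|_1).\tag{27}$$

Let $R=\|Ah\|_2/(\lambda\sqrt k)$ and $L=\|g_{S^c}\|_1/(\lambda k)$. Insert (25) and (27) into (24) and divide by $\lambda^2k$ to get

$$R^2+qL\le p\,\frac{\|g_S\|_2}{\lambda\sqrt k}+2\min(\sigma,L).$$

Lemma 2, applied to $h/(\lambda\sqrt k)$, provides $b\in\mathcal B$ with

$$\frac{\|g_S\|_2}{\lambda\sqrt k}\le X_b,\qquad\frac{\|h\|_2}{\lambda\sqrt k}\le\sqrt{X_b^2+Y_b^2}.$$

Hence $(b,R,L)\in\mathcal F(\sigma)$ and $\|g\|_1\le\lambda k(X_b+L)$, which proves (20).

Finally, every point of $\mathcal F(\sigma)$ satisfies

$$R^2+\Delta L\le\frac{pR}{\sqrt\kappa}+2\min(\sigma,L).\tag{28}$$

Since $\Delta>0$, the set $\mathcal F(\sigma)$ is bounded, and the suprema in (18) are finite. □

### B. Proof of Theorem 2

By scaling $x$ and $e$ we may take $\lambda=1$. Choose $(b,R,L)\in\mathcal F(\sigma)$ at which the relevant objective is within $\varepsilon/2$ of its supremum. We make two arbitrarily small changes that preserve this strictly.

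For fixed $b$, the slack in (17) is concave in $(R,L)$, and it is positive at $(R_0,0)$ for small $R_0>0$. Moving $(R,L)$ slightly toward this point makes the inequality in (17) strict. Next, move $b$ slightly toward $\frac12\sqrt{2\delta/t}\,(1,1)$. This makes $b_2>0$ and makes the last inequality in (10) strict.

Fix $0<\mu<\kappa_b/b_2^2$. Take $|T|=k-2$ and $|S_1\cup S_2|=\lfloor\mu k\rfloor$, and define

$$(\bar g_i,\bar\psi_i)=\begin{cases}(X_b,\ b_1/\sqrt k),&i\in T,\\(L/\mu,\ b_2/\sqrt k),&i\in S_1\cup S_2.\end{cases}$$

Let $|S_1|$ be the integer part of $\lfloor\mu k\rfloor\min(\sigma/L,1)$, with $S_1=\emptyset$ if $L=0$. Then $\|\bar g_{S_1}\|_1\le\sigma k$.

Put $s=\lceil tk\rceil$ and let $k\to\infty$. We have

$$\|\bar\psi\|_2^2\to b_1^2+\mu b_2^2<1+\delta,\qquad\limsup\|\bar\psi_{\max(s)}\|_2^2\le\min(t,1)b_1^2+(t-1)_+b_2^2<2\delta.$$

Moreover,

$$\frac{\|\bar g\|_1}k\to X_b+L,\qquad\frac{\|\bar g\|_2^2}k\to X_b^2+\frac{L^2}\mu,\qquad\frac{\bar R^2}k\to(1+\delta)\Big(X_b^2+\frac{L^2}\mu\Big)-(b_1X_b+b_2L)^2.$$

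Since $p+q=2$, the right side of (16), divided by $k$, tends to $pX_b-qL+2\min(\sigma,L)$.

As $\mu\uparrow\kappa_b/b_2^2$ we have $L^2/\mu\to Y_b^2$, so by (12) the limit of $\bar R^2/k$ tends to $R^2$. Thus, for $\mu$ close enough to $\kappa_b/b_2^2$ and all large $k$, the hypotheses of Lemma 3 hold. The resulting error exceeds the required value. For the $\ell_2$ error we use $\|\hat x-x\|_2=\|D^\top(\hat x-x)\|_2\ge\|\bar g\|_2$.

To make $m/n$ small, replace $D$ and $A$ by $\mathrm{diag}(D,I)$ and $\mathrm{diag}(A,A')$. Here $A'$ is a sufficiently wide matrix with ordinary restricted isometry constant $\delta_s\le\delta$, for instance a suitable Gaussian matrix. Extend $x$ and $e$ by zeros. Problem (3) splits into two problems, and the unique solution of the second is zero. □

### C. Proof of Corollary 1

(i) We have $2\min(\sigma,L)-\Delta L\le(2-\Delta)\sigma=p(1+\gamma)\sigma$. So (28) gives

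$$R^2\le pR/\sqrt\kappa+p(1+\gamma)\sigma,$$

which is (21). For $\sigma=0$, equality is attained at $L=0$ and any $b$ with $\kappa_b=\kappa$. For $t\le1$, it is attained at $b=b^\star$ and $L=\sigma$.

(ii) By (11) and the triangle inequality in $\mathbb R^2$,

$$\frac{\sqrt{1+\delta}\,b_2L}{\kappa_b}\le\sqrt{X_b^2+Y_b^2}\le\frac R{\sqrt{\kappa_b}}+\frac{\sqrt{1+\delta}\,b_2L}{\kappa_b}\le\frac R{\sqrt\kappa}+\chi L.\tag{29}$$

The last step uses $b_2^2\le2\delta/t$ on $\mathcal B$. From (21) we get $R/\sqrt\kappa\le p/\kappa+(1+\gamma)\sigma$. From (28) we get $\Delta L\le p^2/(4\kappa)+2\sigma$. These prove (22).

If $\sigma=0$, write $R=rp/\sqrt\kappa$ with $0\le r\le1$. Then (28) gives $\Delta L\le r(1-r)p^2/\kappa$. When $p\chi\le\Delta$, the right side of (29) is therefore at most $(2r-r^2)p/\kappa\le p/\kappa$. Equality holds at $r=1$, $L=0$ and $\kappa_b=\kappa$.

(iii) Take $b=b^\star$, $R=p/(2\sqrt{\kappa_b})$ and $L=(p^2/(4\kappa_b)+2\sigma)/\Delta$. Then $L\ge\sigma$, and this point lies in $\mathcal F(\sigma)$. The first inequality in (29) gives the lower bound.

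Conversely, put $\Delta_b=q-pb_1b_2/\kappa_b\ge\Delta$. On $\mathcal F(\sigma)$ we have $\Delta_bL\le p^2/(4\kappa_b)+2\sigma$. By (29),

$$\Delta E_2(\sigma)\le\frac{\Delta E_0(\sigma)}{\sqrt\kappa}+\max_{b\in\mathcal B}\frac\Delta{\Delta_b}K_b.$$

The first term tends to $0$ as $\delta\uparrow\delta^*$. For the second, consider a convergent sequence of maximizers. If its limit differs from the point $b^\star$ belonging to $\delta^*$, then $\Delta_b$ has a positive limit and the term tends to $0$. Otherwise, the upper limit of the term is at most the limit of $K_{b^\star}$, which is positive. □

### D. Proofs of Theorems 3 and 4

At a solution of (7) there is $\zeta\in\partial\|\hat z\|_1$ with

$$A^\top(A\hat x-y)+\lambda D\zeta=0,\qquad \hat f:=D^\top\hat x=\hat z+\lambda\zeta/\rho.$$

Thus (24) holds, and $\|\zeta\|_\infty\le1$. If $\hat z_i\ne0$, then $\zeta_i\hat f_i=|\hat f_i|$. Otherwise,

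$$|\hat f_i|-\zeta_i\hat f_i=\frac\lambda\rho|\zeta_i|(1-|\zeta_i|)\le\frac\lambda{4\rho}.$$

Hence $-\langle\zeta,g\rangle\le\|f\|_1-\|f+g\|_1+\lambda d/(4\rho)$. Under the hypothesis of Theorem 3, the final bound in (26) is unchanged, and the rest of Section IV-A applies.

For Theorem 4, note that $WW^\top=I$, $y=\Phi\nu+e_1$ and

$$\|(W^\top\nu)_{-\max(\bar k)}\|_1\le\|(D_1^\top x)_{-\max(k)}\|_1.$$

Now apply Theorem 1 to $(\Phi,W,\nu,e_1,\bar k)$. □

## V. Conclusion

For admissible orders and $\delta<\delta^*(t,\theta)$, we have determined the worst-case prediction, $\ell_1$ and $\ell_2$ errors of the analysis LASSO over all sparsity levels and all tight frames. The result holds for every noise ratio $\theta<1$ and every size of the coefficient tail. One redundant frame vector suffices to approach these errors. The exact errors for a fixed small $k$, for a prescribed frame, and for problems (7) and (8) are not determined here.

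## Appendix A. Proof of Lemma 2

We use the orthogonal complement of $D$ and the splitting of the tail as in [8]. The comparison of two sparse test vectors comes from [2], and the subsampling of the largest entries from [3].

Put $s=tk$, $\beta=\sqrt{2\delta/t}$ and

$$G=D^\top A^\top AD+I-D^\top D,\qquad B=(1+\delta)I-G.$$

Then $G\succeq0$, $G(g,g)=R^2$ and $\|g\|_2=\|h\|_2$. Since $\|Dz\|_2\le\|z\|_2$, (2) implies

$$0\le B(z,z)\le2\delta\|z\|_2^2\quad\text{for all $s$-sparse }z.\tag{30}$$

As $s\ge2$, Lemma 1 applies to $B$. Every $k$-sparse $u$ satisfies

$$B(u,u)\le\frac{2\delta}{\min(t,1)}\|u\|_2^2.\tag{31}$$

For $t\ge1$ this is (30). For $t<1$ it follows from (30) and Lemma 1 with $\pi_i=t$.

If $L=0$, then (31) gives $\kappa\|g\|_2^2\le R^2$, and any $b$ with $\kappa_b=\kappa$ satisfies (14). From now on let $L>0$.

**Step 1: reduction to two scalar inequalities.** Let $S$ index $k$ largest entries of $g$. If $t\le1$, put $S'=\emptyset$. If $t>1$, put

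$$\tau=\frac{\sqrt kL}{s-k},\qquad S'=\{i\notin S:|g_i|>\tau\}.$$

Define $u=g_{S\cup S'}$, $v=g-u$, $X=\|u\|_2$ and

$$P=\frac{B(u,u)}{X^2},\qquad C=\frac{B(u,v)}{XL},\qquad M=\frac{B(v,v)}{L^2}.$$

Since $u$ and $v$ have disjoint supports,

$$G(u,u)=(1+\delta-P)X^2,\qquad G(u,g)=(1+\delta-P)X^2-CXL.\tag{32}$$

It suffices to find $b\in\mathcal B$ with

$$\kappa_bX-b_1b_2L\le\sqrt{\kappa_b}\,R,\tag{I}$$

$$B(g,g)\le(b_1X+b_2L)^2.\tag{II}$$

Indeed, (I) says that $X\le X_b$, and $\|g_S\|_2\le X$. Moreover $(1+\delta)\|g\|_2^2=R^2+B(g,g)$, so (II) and (12) give the second part of (14).

**Step 2: the case $L\ge(t-1)X$.** Put $\alpha=X/\sqrt k$. Here $S'=\emptyset$, because for $t>1$ we have $\tau\ge\alpha\ge\|g_{S^c}\|_\infty$. Thus

$$\|v\|_\infty\le\alpha,\qquad\|v\|_1=\sqrt kL\ge(s-k)\alpha.$$

Let $\tau'=(k\alpha+\|v\|_1)/s\ge\alpha$. Apply Lemma 1 to $u\pm v$, with $\pi_i=\alpha/\tau'$ on $S$ and $\pi_i=|v_i|/\tau'$ on the support of $v$. These numbers sum to $s$, and

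$$\mathbb E\|z\|_2^2=\tau'(k\alpha+\|v\|_1)=(X+L)^2/t.$$

By (30),

$$B(u\pm v,u\pm v)\le\beta^2(X+L)^2.\tag{33}$$

So $(\beta,\beta)\in\mathcal B$ satisfies (II).

Suppose in addition that $\epsilon:=\beta^2-P\ge0$. We show that $(\beta,\beta)$ also satisfies (I). The main point is the inequality

$$2B(u,v)-2\beta^2\alpha\|v\|_1\le\epsilon X^2.\tag{34}$$

Fix $u$ and the signs of $v$. The left side of (34) is then linear in the numbers $|v_i|/\alpha$. These lie in $[0,1]$ and have sum at least $s-k$, and the polytope so defined has $0$–$1$ vertices. It is therefore enough to prove (34) when $v$ has $\ell\ge\max(s-k,1)$ nonzero entries, all of modulus $\alpha$. With $L$ and $C$ computed for this $v$, we have $L=\ell X/k$, and (34) reads

$$2(C-\beta^2)\ell\le\epsilon k.\tag{35}$$

Put $j_2=s-k$ if $t\ge2$, and $j_2=\min(\ell,s/2)$ if $t<2$. Put $j_1=s-j_2$. By admissibility these are integers. They satisfy $1\le j_1\le k$ and $1\le j_2\le\ell$, and either $j_1=k$ or $j_1\ge j_2$.

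Apply Lemma 1 independently to $u$, with $\pi_i=j_1/k$ on $S$, and to $v$, with $\pi_i=j_2/\ell$ on its support. Multiply the two random vectors by $\sqrt{j_1/k}/X$ and $\sqrt{j_2/k}/L$, respectively, and call the results $U_1$ and $U_2$. They have disjoint supports of total size at most $s$, and $\mathbb E\|U_1\|_2^2=\mathbb E\|U_2\|_2^2=1$.

By (30), the $2\times2$ matrix $N$ with entries $N_{il}=\mathbb EB(U_i,U_l)$ satisfies $0\preceq N\preceq2\delta I$. Also

$$N_{12}=\frac{\sqrt{j_1j_2}}kC,\qquad N_{11}\ge\frac{j_1}kP,$$

with equality in the last relation if $j_1=k$. Testing $N$ at $(\sqrt{j_1},\sqrt{j_2})$ and at $(\sqrt{j_2},-\sqrt{j_1})$ gives

$$j_1N_{11}+2\sqrt{j_1j_2}N_{12}+j_2N_{22}\le2\delta s,\qquad j_2N_{11}-2\sqrt{j_1j_2}N_{12}+j_1N_{22}\ge0.$$

Eliminating $N_{22}$ yields $(j_1-j_2)N_{11}+2\sqrt{j_1j_2}N_{12}\le2\delta j_1$. Hence $(j_1-j_2)P+2j_2C\le2\delta k=\beta^2s$, that is,

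$$2j_2(C-\beta^2)\le(j_1-j_2)\epsilon.$$

If $j_1\le j_2$, this gives $C\le\beta^2$. If $j_1>j_2$, then $j_2=\ell$ and $j_1-j_2\le k$. In both cases (35) holds, which proves (34).

Return to the original $v$, and put $\kappa'=1+\delta-\beta^2>0$. For $0\le\eta\le1$, combine $G(g-\eta u,g-\eta u)\ge0$ with (32) and (34) to get

$$R^2\ge(2\eta-\eta^2)\kappa'X^2-2\eta\beta^2XL+\eta(1-\eta)\epsilon X^2.$$

If $\kappa'X\le\beta^2L$, then (I) is trivial. Otherwise take $\eta=1-\beta^2L/(\kappa'X)$. This gives $R^2\ge\eta^2\kappa'X^2$, which is (I).

The lemma is now proved whenever $L\ge(t-1)X$ and $P\le\beta^2$. By (31), this includes all cases with $t\le1$.

**Step 3: a candidate for $t>1$.** Apply Lemma 1 to $v$ with $\pi_i=|v_i|/\tau$. These numbers sum to at most $s-k-|S'|$. So $u$ and the random vector $z$ have disjoint supports of total size at most $s$, and

$$\mathbb E\|z\|_2^2=\tau\|v\|_1\le L^2/(t-1).$$

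Put $M_1=\mathbb EB(z,z)/L^2\ge M$ and $\Sigma=\mathrm{diag}(1,1/(t-1))$. By (30),

$$0\preceq\begin{pmatrix}P&C\\C&M_1\end{pmatrix}\preceq2\delta\Sigma.$$

Let $M_0=\max(M,C^2/P)$, where $C^2/P$ means $0$ if $P=0$ (in which case $C=0$). Then $M_0\le M_1$, and so

$$Q=\begin{pmatrix}P&|C|\\|C|&M_0\end{pmatrix}\quad\text{satisfies}\quad0\preceq Q\preceq2\delta\Sigma.$$

Put $\xi=(X,L)^\top$, $\omega=\sqrt{\xi^\top Q\xi}$ and $b=Q\xi/\omega$. If $\omega=0$, then $Q=0$ and we take $b=0$. The entries of $b$ are nonnegative, and the Cauchy–Schwarz inequality gives $bb^\top\preceq Q$. Therefore

$$b_1^2\le P,\qquad b_1^2+(t-1)b_2^2\le2\delta.$$

Since $b_1X+b_2L=\omega$ and $\omega^2\ge B(g,g)$, inequality (II) holds. By (32) and the Cauchy–Schwarz inequality for $G$,

$$\kappa_bX-b_1b_2L=(1+\delta)X-b_1\omega=(1+\delta-P)X-|C|L\le\sqrt{1+\delta-P}\,R\le\sqrt{\kappa_b}\,R.$$

So (I) holds too. If $b_1\ge b_2$, then $b\in\mathcal B$ and we are done. This step does not use the parity of $s$, which justifies Remark 1.

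**Step 4: the case $b_1<b_2$.** Now $b_1<\beta$. We first show that, outside the case settled in Step 2,

$$\omega\le\omega':=\beta(X+L).\tag{36}$$

If $L<(t-1)X$, use the identity

$$t\omega=(b_1+(t-1)b_2)(X+L)-(b_2-b_1)((t-1)X-L)$$

together with $b_1+(t-1)b_2\le\sqrt{2\delta t}=t\beta$.

If $L\ge(t-1)X$ and $P>\beta^2$, then $b_1^2<P$. A singular $Q$ would equal $bb^\top$, so $Q$ is nonsingular and $M_0=M$. Then $\omega^2=B(u\pm v,u\pm v)$ for one choice of sign, and (33) gives (36).

By (36), the point $(\beta,\beta)$ satisfies (II). To verify (I), define

$$F(r,\omega)=\frac{(1+\delta)X-r\omega}{\sqrt{1+\delta-r^2}},\qquad 0\le r\le\beta.$$

Step 3 shows that $F(b_1,\omega)\le R$. The function $F$ is nonincreasing in its second argument, and

$$\partial_rF(r,\omega')=\frac{(1+\delta)(rX-\omega')}{(1+\delta-r^2)^{3/2}}\le0.$$

Hence $F(\beta,\omega')\le F(b_1,\omega')\le F(b_1,\omega)\le R$. This is (I) for $(\beta,\beta)$. □

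## Appendix B. Proof of Lemma 3

Let $\bar\zeta$ equal $-1$ on $T\cup S_1$ and $1$ on $S_2$. Write $\mathbf 1$ for an all-ones vector, and put

$$\bar f=-\bar g_{T\cup S_1},\qquad\bar w=\theta\mathbf 1,\qquad\bar\nu=(1+\delta)\bar g-\langle\bar\psi,\bar g\rangle\bar\psi-\bar w+\bar\zeta.$$

Then $\bar\zeta$ is a subgradient of $\|\cdot\|_1$ at $\bar f+\bar g$, and (16) says that $\langle\bar\nu,\bar g\rangle<0$. We can therefore choose $g_*>1/(1+\delta)$ such that $\nu_*=(1+\delta)g_*-1>0$ satisfies

$$\nu_*g_*=-\langle\bar\nu,\bar g\rangle.$$

Next choose $f_*\ge g_*$ so large that $f_{**}:=\nu_*f_*-\langle\bar\nu,\bar f\rangle\ge0$.

For a large integer $N$, define the following vectors in $\mathbb R^d$, where $d=d_0+2+N$:

$$\begin{aligned}
\nu&=(\bar\nu,\ \nu_*,\ 1,\ \tfrac12\mathbf 1),\\
g&=(\bar g,\ g_*,\ 0,\ 0),\\
f&=(\bar f,\ -f_*,\ f_{**},\ 0),\\
\psi&=(\bar\psi,\ 0,\ 0,\ -2N^{-1}\langle\bar\nu,\bar\psi\rangle\mathbf 1),\\
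w&=(\bar w,\ 0,\ 0,\ -2N^{-1}\langle\bar\nu,\bar w\rangle\mathbf 1).
\end{aligned}$$

The last four are orthogonal to $\nu$. For large $N$ we have $\|\psi\|_2^2<1+\delta$ and $\|w\|_\infty\le\theta$. The vector

$$\zeta:=\nu+w-(1+\delta)g+\langle\psi,g\rangle\psi=\big(\bar\zeta,\ -1,\ 1,\ (\tfrac12+O(1/N))\mathbf 1\big)\tag{37}$$

is then a subgradient of $\|\cdot\|_1$ at $f+g$.

Let $n=d-1$, and let the rows of $D$ be an orthonormal basis of $\nu^\perp$. Then $DD^\top=I_n$, and $D^\top D$ is the projection onto $\nu^\perp$. Define the positive definite matrix

$$A=\big((1+\delta)I_n-(D\psi)(D\psi)^\top\big)^{1/2}.$$

For every $v\in\mathbb R^d$,

$$\|ADv\|_2^2=(1+\delta)\|Dv\|_2^2-\langle\psi,v\rangle^2.$$

We have $\|\nu\|_2^2\ge N/4$, while $\|\nu_{\max(s)}\|_2$ is bounded in $N$. So, uniformly over $s$-sparse $v$,

$$\|Dv\|_2^2\ge(1-O(1/N))\|v\|_2^2,\qquad\langle\psi,v\rangle^2\le\big(\|\bar\psi_{\max(s)}\|_2^2+O(1/N)\big)\|v\|_2^2.$$

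For large $N$ this gives $\langle\psi,v\rangle^2\le2\delta\|Dv\|_2^2$, and hence $\delta_s\le\delta$.

Set $x=Df$, $e=A^{-1}Dw$ and $\hat x=x+Dg$. Then

$$D^\top x=f,\qquad D^\top A^\top e=w,\qquad D^\top(\hat x-x)=g.$$

Outside $T$ and the two single coordinates, which together number at most $k$, the vector $f$ has $\ell_1$ norm $\|\bar g_{S_1}\|_1$. By (37),

$$A^\top(A\hat x-y)+D\zeta=D\big((1+\delta)g-\langle\psi,g\rangle\psi-w+\zeta\big)=D\nu=0.$$

Thus $\hat x$ solves (3) with $\lambda=1$, and it is the only solution because $A$ is invertible. Finally,

$$\|A(\hat x-x)\|_2^2=\bar R^2+(1+\delta)g_*^2\ge\bar R^2.\qquad\square$$
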